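# On Robustified Extended Least Squares with Application to Self-Tuning Regulation under Noise of Infinite Variance

Claude

*Autonomous unpublished manuscript*

**Abstract:** Recursive identification and adaptive control of ARMAX systems with symmetric, heavy-tailed noise are considered. The positive real condition on the noise polynomial $C$ does not survive the insertion of Huber's nonlinearity into extended least squares. For regular noise of finite variance, false equilibria are excluded if $\sum|c_j|<1$, whereas an attracting one exists for a suitable periodic input if $C$ is stable and $\sum|c_j|>1$. An algorithm is then proposed in which clipped residuals receive a negative weight. For strictly positive real $C$ and suitable tuning, it is strongly consistent under arbitrary feedback, without stability or moment assumptions, under a polylogarithmic excitation condition. If, in addition, the plant is identifiable and minimum phase, and the noise is i.i.d. with a moment of some positive order, the associated self-tuning regulator is stable, optimal and consistent. For noise of tail index $\gamma<2$, its accumulated squared tracking error is at most $(\log N)^{\max(2,2/\gamma)+o(1)}$. For Student noise and almost every plant with an autoregressive part, no regulator achieves an exponent below $2/\gamma$. The exponent is therefore optimal for $\gamma\le1$, which includes Cauchy noise.

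**Keywords:** Recursive algorithms, robustness, ARMAX systems, positive real condition, self-tuning regulator, infinite variance.

## 1 Introduction

The theory of recursive identification and adaptive control under coloured noise rests on two hypotheses: the noise polynomial satisfies a positive real condition, and the noise has finite variance. Under these, extended least squares (ELS) is consistent with very weak excitation [2–5]. With somewhat higher moments, self-tuning regulators are stable and optimal [6, 7], and under further conditions their regret is logarithmic [4, 8]. Recent work on these regulators remains within the least squares framework [9].

Outliers call for a bounded transformation of the prediction error [10, 11]. Robustified identification and control algorithms of this kind were proposed in [12, 13]. Kovačević, Kovačević and Đurović [1] analyse a Newton-Raphson type version, extend it to ARMAX systems in their Remark 4, and test it with Cauchy outliers. However, their condition A6 requires the mean score to grow at least linearly, which no bounded nonlinearity does. Off-line M-estimation is understood for stationary ARMA processes of infinite variance [14]. Recent Huber-type results for bandits [15] and state space models [16] concern fully observed regressors. We know of no convergence theorem for a bounded-score ARMAX recursion under general feedback, and of no regret theory for self-tuning regulation without a noise variance.

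This article addresses both problems. Theorem 1 shows that the difficulty in [1] is real: with Huber's function, the positive real condition has to give way to a stronger $\ell^1$ condition. Theorem 2 restores the positive real condition, for symmetric noise, by changing the update of the weighting matrix. Theorems 3 and 4 give upper and lower bounds on the regret of self-tuning regulation under power-law noise. Their exponents coincide for Cauchy noise and for heavier Student noise.

## 2 Problem Formulation

Consider the system

$$A(q^{-1})y_t=B(q^{-1})u_t+C(q^{-1})e_t,\qquad t\ge1,\tag{1}$$

where $q^{-1}$ is the backward shift and

$$A(s)=1+\sum_{j=1}^na_js^j,\qquad B(s)=\sum_{j=1}^mb_js^j,\qquad C(s)=1+\sum_{j=1}^lc_js^j.$$

The orders are known. A polynomial is called stable if it has no zeros in $|s|\le1$. The variables $y_t,u_t,e_t$ are adapted to a filtration $\{F_t\}$, so any feedback is allowed. Except in Theorem 1, all signals other than $u_0$ vanish for $t\le0$.

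With $\Theta=(a_1,\dots,a_n,b_1,\dots,b_m,c_1,\dots,c_l)^T$ and

$$Z_t^0=(-y_{t-1},\dots,-y_{t-n},u_{t-1},\dots,u_{t-m},e_{t-1},\dots,e_{t-l})^T,$$

equation (1) reads $y_t=\Theta^TZ_t^0+e_t$. An algorithm must use the vector $Z_t$, in which the past noise is replaced by the past prediction errors $\nu_t=y_t-Z_t^T\hat\Theta_{t-1}$. The excess prediction error $d_t=\nu_t-e_t$ is $F_{t-1}$-measurable and satisfies

$$(Cd)_t=Z_t^T(\Theta-\hat\Theta_{t-1}).\tag{2}$$

The control task is to follow a bounded deterministic reference $y_t^*$. A controller which knows $\Theta$ achieves $y_t=y_t^*+e_t$. The price of ignorance is the regret

$$\mathcal R_N=\sum_{t=1}^N(y_t-y_t^*-e_t)^2.$$

We write $\|v\|_M^2=v^TMv$, and $c$ denotes a positive constant which may change from line to line. Constants in $O(\cdot)$ may depend on the sample path.

## 3 Review of the Positive Real Condition and Its Failure after Robustification

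Suppose that the noise is a martingale difference of bounded conditional variance and that $\operatorname{Re}(1/C)>1/2$ on the unit circle. Then linear ELS with a posteriori residuals has squared error $O(\log r\,(\log\log r)^2/\lambda_{\min})$, whenever this ratio tends to zero [5]. Here $r$ and $\lambda_{\min}$ are the trace and the least eigenvalue of $\sum Z_t^0Z_t^{0T}$. The condition on $C$ is equivalent to $|C-1|<1$ on the circle.

The robustified algorithm of [1] is

$$\hat\Theta_t=\hat\Theta_{t-1}+R_t^{-1}Z_t\psi_k(\nu_t),\qquad R_t=R_{t-1}+\alpha Z_tZ_t^T,\tag{3}$$

with $\alpha>0$ and $\psi_k(x)=\max(-k,\min(k,x))$. Consider a stationary or periodic regime, and freeze the estimate at a value $\vartheta$ whose noise polynomial is stable. The equilibria of (3) are the zeros of

$$f(\vartheta)=E\{Z_t(\vartheta)\psi_k(\nu_t(\vartheta))\},$$

where $E$ includes the average over a period.

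**Theorem 1** *Let the noise be i.i.d. and symmetric, with finite variance, a bounded continuous density, and $P\{|e_t|<k\}>0$.*

*(a) Let $\sum|c_j|<1$, let $A$ be stable, and let the input be stationary, of finite variance and independent of the noise. Then $f(\vartheta)=0$ implies $\nu_t(\vartheta)=e_t$ w.p.1.*

*(b) Let $C$ be stable with $\sum|c_j|>1$, and let $y_t=b_1u_{t-1}+(Ce)_t$. There are a nonzero periodic input and a point $\Theta^*\ne\Theta$ with the following property. For every $\alpha,\varepsilon>0$, there is a nonempty open set of initial values $(\hat\Theta_0,R_0)$ from which (3) converges to $\Theta^*$ with probability at least $1-\varepsilon$.*

The proof is given in Appendix A. The $\ell^1$ condition is the one which defines the multipliers of absolute stability theory [17, 18], and part (a) uses their basic inequality. Part (b) holds even for Gaussian noise, and for every fixed threshold $k$.

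## 4 A Robustified Algorithm with Signed Weights

Choose deterministic nondecreasing sequences $g_t\ge4$ and $\sigma_t\ge1$. Put $h(x)=x\log^2x$ and $\psi=\psi_2$. Start from arbitrary $\hat\Theta_0,\bar\Theta_0$, with $R_0=W_0=I$, $\Lambda_0=3$ and $w_0=1/\sigma_0$. At step $t$, first compute a scale:

$$\chi_t=\frac{\|\bar\Theta_{t-1}-\hat\Theta_{t-1}\|^2_{W_{t-1}}}{h(\Lambda_{t-1})},\qquad w_t=\min\left\{\frac1{\sigma_t},\ \Big(1+\frac1{g_t}\Big)w_{t-1},\ \frac{g_t^{-2}}{\sqrt{1+\chi_t}\,\|Z_t\|_{R_{t-1}^{-1}}}\right\},\tag{4}$$

$$\zeta_t=w_tZ_t,\qquad \ell_t=\zeta_t^TR_{t-1}^{-1}\zeta_t,\qquad \Lambda_t=\Lambda_{t-1}+2g_t\ell_t,\qquad \kappa_t=\frac{2g_t\ell_t}{h(\Lambda_{t-1})}.\tag{5}$$

Then perform the Newton-Raphson type step

$$\alpha_t=\frac1{g_t}-g_t\,1\{|w_t\nu_t|>2\},\qquad R_t=R_{t-1}+\alpha_t\zeta_t\zeta_t^T+\kappa_tW_{t-1},\tag{6}$$

$$\hat\Theta_t=\hat\Theta_{t-1}+R_t^{-1}\left[\zeta_t\psi(w_t\nu_t)+\kappa_tW_{t-1}(\bar\Theta_{t-1}-\hat\Theta_{t-1})\right].\tag{7}$$

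Finally, update the averaged estimate:

$$W_t=W_{t-1}+\zeta_t\zeta_t^T,\qquad \bar\Theta_t=\bar\Theta_{t-1}+W_t^{-1}\zeta_t\zeta_t^T(\hat\Theta_{t-1}-\bar\Theta_{t-1}).\tag{8}$$

The essential change from (3) is the sign of $\alpha_t$. A clipped residual increases the gain, and this compensates for the saturation (Lemma 2). The scale $w_t$ limits the leverage of a single observation, and recovers slowly enough to preserve positive realness. The terms containing $\kappa_t$ keep $R_t$ from collapsing.

For control, we add a guard against division by zero. If the entry $\hat b_1$ of $\hat\Theta_t$ is smaller in modulus than $\underline b_t=(t+1)^{-2}(\operatorname{Tr}R_t)^{-1/2}$, it is replaced by $\underline b_t$. Theorem 2 holds with or without the guard.

A tuning which uses no knowledge of the plant or the noise is

$$\sigma_t=\log\log(t+16),\qquad g_t=4+\log\sigma_t.\tag{9}$$

**Remark 1** *Covariance updates of either sign occur in Masreliez's approximate non-Gaussian filter [19]. Leverage-dependent clipping is used in [15]. Recursion (8) regresses on past predictions, as in the online-to-confidence-set conversion [20].*

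## 5 Convergence Analysis

Three known facts are used.

**Lemma 1** *(i) [21] Let $U_t,\beta_t,\xi_t\ge0$ be adapted, with $E\{U_{t+1}|F_t\}\le(1+\beta_t)U_t+\xi_t$. Then $U_t$ has a finite limit w.p.1 on $\{\sum(\beta_t+\xi_t)<\infty\}$.*

*(ii) (Lévy; see [22].) For events $\mathcal E_t\in F_t$, the series $\sum1_{\mathcal E_t}$ and $\sum P\{\mathcal E_t|F_{t-1}\}$ converge or diverge together w.p.1. When they diverge, the ratio of their partial sums tends to one.*

*(iii) [23] Let $X_i\succeq0$ be independent $k\times k$ matrices of norm at most $c$, with $\sum EX_i\succeq\mu I$. Then $P\{\lambda_{\min}(\sum X_i)\le\mu/2\}\le ke^{-\mu/(8c)}$.*

The next inequality replaces condition A6 of [1]. It holds for every symmetric law.

**Lemma 2** *Let $e$ be symmetric, let $x,z$ be real, and let $g>0$. Then*

$$E\left\{\left(g^{-1}-g\,1\{|z+e|>2\}\right)x^2-2x\psi(z+e)\right\}\le-2xz+\frac4g(x^2+z^2).$$

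*Proof.* Let $p(s)=P\{|s+e|>2\}$. By symmetry, $z-E\psi(z+e)=\int_0^zp(s)\,ds$. For $|s|\le|z|$ we have $p(s)\le2P\{e>2-|z|\}\le2p(z)$. The left side is therefore at most

$$x^2/g-2xz+p(z)\,(4|xz|-gx^2),$$

and $4|xz|-gx^2\le4z^2/g$. ∎

Define

$$r_N=16+g_N+\sum_{t\le N}\|Z_t^0\|^2,\qquad m_N=\max_{t\le N}\|Z_t^0\|,\qquad \lambda_N=\min_{\|v\|=1}\sum_{t\le N}\min\{(v^TZ_t^0)^2,1\},$$

$$L_N=g_N\log r_N\,(\log\log r_N)^2,\qquad K_N=\sigma_N^2g_N^5L_N\log(L_N+m_N).$$

**Theorem 2** *Consider the model (1) and the algorithm (4)–(8), subject to the conditions:*

- *B1: $\operatorname{Re}C(s)>0$ for $|s|=1$.*
- *B2: The conditional law of $e_t$ given $F_{t-1}$ is symmetric.*
- *B3: From some deterministic time on, $P\{|e_t|>\sigma_t\,|\,F_{t-1}\}\le g_t^{-3}$ and $g_t\ge g_*$. The constant $g_*$ depends only on $C$ and is given in Appendix B.*

*Then, w.p.1, $\sum_{t\le N}\min(d_t^2,1)=O(K_N)$, and $w_t=1/\sigma_t$ at all but $O(K_N)$ instants $t\le N$. Moreover, w.p.1 on the event $\{K_N=o(\lambda_N)\}$,*

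$$\|\bar\Theta_N-\Theta\|^2=O\left(\sigma_N^2L_N/\lambda_N\right)\to0.$$

The proof is given in Appendix B. No assumption is made on $A$, on the feedback, or on the moments of the noise. Condition B1 is weaker than the condition required for linear ELS.

For any symmetric i.i.d. noise, B3 holds with constant tuning, if first $g$ and then $\sigma$ is taken large enough. The score is then Huber's function with a fixed threshold at all but $O(K_N)$ instants. If the noise also has a moment of some positive order, the tuning (9) satisfies B3.

With constant tuning, the rate is that of linear ELS, with $\lambda_N$ in place of $\lambda_{\min}$. The excitation condition is stronger by a factor $\log(L_N+m_N)$. It follows from conditions A7 and A8 of [1], imposed on $Z_t^0$. These state that $m_N^2=O(\log^\delta r_N)$ and $\log^kr_N=o(\lambda_{\min})$ for some $k>1+\delta$, and we have $\lambda_N\ge\lambda_{\min}/\max(1,m_N^2)$.

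## 6 Application to Self-Tuning Regulation

Run (4)–(8) with the guard and the tuning (9), and choose $u_{t-1}$ so that

$$Z_t^T\hat\Theta_{t-1}=y_t^*+v_t,\qquad v_t=\pm\left(t^{-1}e^{\sqrt{\sigma_t}}\log t\right)^{1/2}.\tag{10}$$

The signs are fair, mutually independent and independent of the noise. The sign of $v_t$ is drawn at time $t-1$. This is a form of the diminishing excitation of Chen and Guo [5]. The regulator needs only the orders $n,m,l$.

**Theorem 3** *Consider (1) under the regulator (10), subject to the conditions:*

- *C1: B1 holds, and $B(s)/s$ is stable.*
- *C2: The noise is i.i.d., symmetric and not identically zero, with $E|e_t|^p<\infty$ for some $p>0$.*
- *C3: $A,B,C$ have no common zero, and at least one of them has its full degree.*

*Then the following statements hold w.p.1.*

*(a) Even without C3, $\sum_{t\le N}\min\{(y_t-y_t^*-e_t)^2,1\}\le(\log N)^{2+o(1)}$.*

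*(b) $\hat\Theta_t\to\Theta$. For every $p>0$ with $E|e_t|^p<\infty$,*

$$\sum_{t\le N}(|y_t|^p+|u_t|^p)=O(N),\qquad\sum_{t\le N}|y_t-y_t^*-e_t|^p=o(N).$$

*(c) If $x^\gamma P\{|e_t|>x\}$ lies between two positive constants for all large $x$, where $0<\gamma<2$, then*

$$\mathcal R_N\le(\log N)^{\max(2,\,2/\gamma)+o(1)}.$$

In (c), the energy of the noise grows like $N^{2/\gamma}$, while the regret is polylogarithmic. The dependence on $\gamma$ cannot be avoided.

**Theorem 4** *Let $n\ge1$, let $C$ be stable, and let the noise be i.i.d. with density proportional to $(1+x^2)^{-(1+\gamma)/2}$, where $0<\gamma<2$. Fix all coefficients except $a_1$. Consider any causal, possibly randomized, regulator which does not depend on $a_1$. For Lebesgue almost every $a_1$, w.p.1,*

$$\limsup_{N\to\infty}\frac{\log\mathcal R_N}{\log\log N}\ge\frac2\gamma.$$

The proofs are given in Appendices C and D. Thus logarithmic regret is impossible for these noise laws. For $\gamma\le1$, under C1 and C3, the regulator (10) attains the exponent $2/\gamma$ without knowing $\gamma$.

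## 7 Examples

**Example 1.** Let $C(s)=1+0.4(s+s^2-s^3)$, and let the noise be Gaussian. On the unit circle, $|C-1|\le0.4\sqrt5<1$, whereas $\sum|c_j|=1.2$. For the plant and input of Theorem 1(b), linear ELS is consistent but (3) has a false attractor. The ergodic theorem gives $\lambda_N\ge cN$, so Theorem 2 with (9) yields a squared error of at most $(\log N)^{1+o(1)}/N$.

**Example 2.** The ARMAX model simulated in [1] has $A=1+0.83s-0.167s^2$, $B=0.167s$ and $C=1+0.2s$. One of the noise laws used there is Gaussian with 10% Cauchy contamination. Conditions C1–C3 hold and $\gamma=1$, so $\mathcal R_N\le(\log N)^{2+o(1)}$.

## 8 Conclusion

Clipping the residual in ELS replaces the positive real condition by an $\ell^1$ condition. Negative weights for clipped residuals restore positive realness, and make identification and self-tuning regulation possible under symmetric noise of infinite variance.

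Some questions remain open. For $1<\gamma<2$, the optimal regret exponent is only located in $[2/\gamma,2]$. The clipping threshold must exceed a high quantile of the noise, so min-max efficiency is not claimed. The results are asymptotic, and the tuning constants have not been optimized or tested by simulation.

## Appendix

## A Proof of Theorem 1

Put $\phi(z)=E\psi_k(z+e_t)$. This function is odd and nondecreasing, with $\phi'(0)>0$ and $\phi(\infty)=k$. Its first two derivatives are bounded and continuous.

**Part (a).** By (2), $(\Theta-\vartheta)^Tf(\vartheta)=E\{(Cd)_t\phi(d_t)\}$. The primitive $\Phi$ of $\phi$ is even and convex, so

$$\pm d_{t-j}\phi(d_t)\le d_t\phi(d_t)+\Phi(d_{t-j})-\Phi(d_t).$$

By stationarity, $(\Theta-\vartheta)^Tf(\vartheta)\ge(1-\sum|c_j|)\,E\{d_t\phi(d_t)\}$. Hence $f(\vartheta)=0$ forces $d_t=0$.

**Part (b), Step 1: a pulse.** For a finitely supported sequence $\eta$, let

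$$F(\beta)=\sum_t(C\eta)_t\,\phi(\beta\eta_t).$$

Start with $\eta_0=1$ and $\eta_j=-\varepsilon'\operatorname{sgn}c_j$ for $1\le j\le l$. Then $F(\infty)=k(1-\sum|c_j|+O(\varepsilon'))$, which is negative for small $\varepsilon'$. Fix $\beta_1>0$ with $F(\beta_1)<0$.

A later spike of height $x$, more than $l$ steps away from the other entries, adds $x\phi(\beta x)$ to $F$. Append many small spikes with a fixed large total height. Then $F(\beta_1)$ remains negative, and $F(\beta_2)>0$ for some $\beta_2>\beta_1$.

Append one more small spike. Since $\partial_x[x\phi(\beta x)]>0$, Sard's theorem shows that, for almost every height $x$, all positive zeros of $F$ are simple. We obtain $\beta^*>0$ with $F(\beta^*)=0$ and $F'(\beta^*)>0$.

**Step 2: a stable false equilibrium.** Let $\eta^{(T)}$ repeat $\eta$ with period $T$, and put $u_{t-1}=(C\eta^{(T)})_t$. For $\vartheta=(b_1-\beta,\hat c)$, with noise polynomial $\hat C$,

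$$\nu_t(\vartheta)=e_t+n_t+\beta\big((C/\hat C)\eta^{(T)}\big)_t,\qquad n_t=\big((C/\hat C-1)e\big)_t.$$

Let $G(\vartheta)=E\{Z_tZ_t^T\}$ and $S=\operatorname{diag}(T,1,\dots,1)$. Near $\vartheta^\infty=(b_1-\beta^*,c_1,\dots,c_l)$, the response to one pulse and its parameter derivatives decay exponentially. Hence, as $T\to\infty$, $Sf$ converges in $C^1$ to the field with components

$$\sum_t(C\eta)_t\,E\phi\big(n_t+\beta((C/\hat C)\eta)_t\big),\qquad E\{(e_{t-j}+n_{t-j})\phi(n_t)\},\quad1\le j\le l.$$

This field vanishes at $\vartheta^\infty$, and its last $l$ components do not depend on $\beta$. Its Jacobian there is block upper triangular, with first entry $-F'(\beta^*)$. Since $\partial n/\partial\hat c_i=-q^{-i}C^{-1}e$ at $\vartheta^\infty$, the second diagonal block is triangular, with diagonal entries $-\phi'(0)Ee_t^2$.

Likewise $SG$ converges locally uniformly. At $\vartheta^\infty$ its limit is block upper triangular, with diagonal blocks $\sum(C\eta)_t^2$ and $Ee_t^2\,I$. By the inverse function theorem, for large $T$ the field $f$ has a zero $\Theta^*$ near $\vartheta^\infty$. At this zero $G\succ0$, and $G^{-1}f'=(SG)^{-1}Sf'$ is Hurwitz.

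**Step 3: attraction.** We use the averaging method of Ljung [2]. Put $\varrho_t=R_t/(t+t_0)$ and $X_t=(\hat\Theta_t,\varrho_t)$. Then

$$X_t=X_{t-1}+\frac1{t+t_0}\left(\varrho_t^{-1}Z_t\psi_k(\nu_t),\ \alpha Z_tZ_t^T-\varrho_{t-1}\right).$$

The mean field $\mathcal H(X)=(\varrho^{-1}f(\vartheta),\alpha G(\vartheta)-\varrho)$ vanishes at $X^*=(\Theta^*,\alpha G(\Theta^*))$. Its Jacobian there is block triangular and Hurwitz. So there are a norm, a ball $\mathcal B$ about $X^*$, and $a>0$ such that

$$|X+\delta\mathcal H(X)-X^*|\le(1-a\delta)|X-X^*|$$

for $X\in\mathcal B$ and all small $\delta>0$. Shrink $\mathcal B$ so that $\varrho^{-1}$ is bounded on it and the companion matrices of $\hat C$ contract a common norm by a factor $\rho^2<1$.

Let $\Upsilon_t=1+\sum_{j\ge0}\rho^j|e_{t-j}|$. While $X$ stays in $\mathcal B$, we have $\|Z_t\|\le c\Upsilon_t$, and for $s<t$,

$$\|Z_t-Z_t(\hat\Theta_s)\|+|\nu_t-\nu_t(\hat\Theta_s)|\le c\Upsilon_t\Big(\rho^{t-s}+\max_{s\le i<t}\|\hat\Theta_i-\hat\Theta_s\|\Big).$$

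The frozen sequences $Z_t\psi_k(\nu_t)$ and $Z_tZ_t^T$ are Lipschitz in $\vartheta$, with the integrable constant $c\Upsilon_t^2$. They therefore obey the ergodic theorem uniformly on $\mathcal B$. The ergodic theorem also applies to $\Upsilon_t^2$, and gives $\Upsilon_t^2=o(t)$.

Suppose $X_s$ lies in the ball of half the radius, and let $s'=s+\lceil\delta(s+t_0)\rceil$. By the preceding bounds, $X$ moves by at most $c\delta+o(1)$ on $[s,s']$, so it stays in $\mathcal B$. Moreover,

$$|X_{s'}-X^*|\le(1-a\delta)|X_s-X^*|+c\delta^2+o(1).$$

Here $c$ is deterministic, and for fixed $\delta$ the term $o(1)$ vanishes w.p.1 as $s+t_0\to\infty$.

Fix a small $\delta$, and start in the smaller ball. With probability tending to one as $t_0\to\infty$, all the successive window ends remain in it. On this event, restart the argument at late times with smaller and smaller $\delta$. This gives $X_t\to X^*$. ∎

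## B Proof of Theorem 2

By B1, there are $\mu>1$ and $\delta>0$ such that $\operatorname{Re}C(s)\ge\delta(1+|C(s)|^2)$ on $|s|=\mu$. Set $g_*=\max\{13/\delta,\,1/(\mu-1)\}$, and let B3 hold from time $t_0$ on. Write $g=g_t$, and introduce

$$z_t=w_td_t,\qquad x_t=w_t(Cd)_t=\zeta_t^T(\Theta-\hat\Theta_{t-1}),$$

$$V_t=\|\Theta-\hat\Theta_t\|^2_{R_t},\qquad\bar V_t=\|\Theta-\bar\Theta_t\|^2_{W_t},\qquad Q_t=\bar V_0+\sum_{s\le t}(x_s^2+z_s^2),$$

$$D_t=3+\log\det W_t,\qquad H_t=g_th(D_t).$$

The variables $x_t,z_t,\ell_t,\chi_t,\kappa_t,D_t$ are $F_{t-1}$-measurable. By (4), $\ell_t(1+\chi_t)\le g^{-4}$. Since the increments of $\Lambda_t$ are at most $1/32$,

$$\sum\kappa_t\le\int_{3-1/32}^\infty\frac{dx}{h(x)}<1.$$

**Step 1: the matrices.** From $\zeta_t\zeta_t^T\preceq\ell_tR_{t-1}$ and $\alpha_t\ge-g$ we get

$$R_t\succeq(1-2g\ell_t)R_{t-1}+\zeta_t\zeta_t^T+\kappa_tW_{t-1}.$$

Induction now gives

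$$\frac{W_t}{h(\Lambda_t)}\preceq R_t\preceq2W_t,\qquad(1-2g\ell_t)R_{t-1}\preceq R_t\preceq(1+3g\ell_t)R_{t-1}.\tag{11}$$

In particular, $R_t$ is positive definite.

**Step 2: the Lyapunov functions.** By (8), $W_t(\Theta-\bar\Theta_t)=W_{t-1}(\Theta-\bar\Theta_{t-1})+\zeta_tx_t$. The Cauchy-Schwarz inequality gives $\bar V_t\le\bar V_{t-1}+x_t^2$, so $\bar V_t\le Q_t$.

Disregard the guard for the moment. By (11), $R_t^{-1}\preceq2R_{t-1}^{-1}\preceq2h(\Lambda_{t-1})W_{t-1}^{-1}$. Hence

$$\|\hat\Theta_t-\hat\Theta_{t-1}\|_{R_t}^2\le16\ell_t+4(2g\ell_t)^2\chi_t\le17\ell_t.\tag{12}$$

Expanding the square in $V_t$ gives

$$V_t=V_{t-1}+\alpha_tx_t^2-2x_t\psi(w_t\nu_t)+\kappa_t\bar V_{t-1}-2g\ell_t\chi_t+\|\hat\Theta_t-\hat\Theta_{t-1}\|_{R_t}^2.$$

Since $w_t\nu_t=z_t+w_te_t$, Lemma 2 yields

$$E\{V_t|F_{t-1}\}\le V_{t-1}-2x_tz_t+\frac4g(x_t^2+z_t^2)+17\ell_t-\ell_t\chi_t+\kappa_tQ_{t-1}.\tag{13}$$

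**Step 3: passivity.** For $t\ge t_0$, put

$$S_t=2\sum_{s\le t}w_{\max(s,t_0)}^2\left[d_s(Cd)_s-\delta d_s^2-\delta(Cd)_s^2\right].$$

We claim that $S_t\ge0$. First take $\mu^{2s}$ as the weights. Set $d$ equal to zero after $t$, and apply Parseval's identity to $\mu^sd_s$. The sum over all $s$ is nonnegative, and the terms with $s>t$ are nonpositive. So every partial sum is nonnegative. The sequence $\mu^{-2s}w^2_{\max(s,t_0)}$ is nonincreasing by (4), and summation by parts proves the claim. For $t>t_0$,

$$S_t-S_{t-1}=2x_tz_t-2\delta(x_t^2+z_t^2).$$

**Step 4: the determinant.** Let $G_t=\log\det(2W_t)-\log\det R_t$, which is nonnegative by (11). We have

$$\log\det R_t-\log\det R_{t-1}\ge\log(1+\alpha_t\ell_t)\ge\alpha_t\ell_t-g^{-2}\ell_t.$$

By B3, the conditional probability of clipping is at most $g^{-3}$ if $|z_t|\le1$. It is therefore always at most $g^{-3}+z_t^2$. Consequently,

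$$E\{G_t|F_{t-1}\}\le G_{t-1}+D_t-D_{t-1}-\frac{\ell_t}{2g}+g^{-3}z_t^2.\tag{14}$$

**Step 5: the basic estimate.** Define

$$U_t=\frac1{g_t}\Big(1+V_t+S_t+\delta Q_t+\sum_{s\le t}\ell_s(1+\chi_s)\Big)+36G_t.$$

Combine (13) and (14). The terms in $x_tz_t$ and $\ell_t$ cancel. The coefficient of $x_t^2+z_t^2$ is at most $g^{-1}(4/g+36/g^2-\delta)\le0$. Thus, for $t>t_0$,

$$E\{U_t|F_{t-1}\}\le(1+\kappa_t/\delta)U_{t-1}+36(D_t-D_{t-1}).$$

The guard moves $\hat\Theta_t$ by at most $2(t+1)^{-2}$ in the $R_t$-norm. It therefore multiplies $U_t$ by at most $(1+2(t+1)^{-2})^2$. Since $\sum(D_t-D_{t-1})/h(D_t)<\infty$, Lemma 1(i) applies to $U_t/h(D_t)$. We obtain, w.p.1,

$$V_N+Q_N+\sum_{t\le N}\ell_t(1+\chi_t)=O(H_N),\qquad\Lambda_N=O(g_NH_N).\tag{15}$$

**Step 6: the instants of reduced weight.** Call $t$ a *trigger* if the third entry attains the minimum in (4). Then $\ell_t(1+\chi_t)=g_t^{-4}$, so there are $O(g_N^4H_N)$ triggers up to $N$.

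Put $M_N=\max_{t\le N}w_{t-1}\|Z_t\|$. By (11), $\chi_t\le2V_{t-1}+2\bar V_{t-1}$. At a trigger,

$$w_{t-1}/w_t\le g^2\sqrt{(1+\chi_t)h(\Lambda_{t-1})}\,M_N.$$

So the nonnegative quantity $-\log(\sigma_tw_t)$ increases by $O(\log(H_N+M_N))$ at a trigger. It does not increase at other instants, and it decreases by at least $1/(2g_N)$ at each other instant with $w_t<1/\sigma_t$. The number of $t\le N$ with $w_t<1/\sigma_t$ is therefore

$$\mathcal N_N=O\left(g_N^5H_N\log(H_N+M_N)\right).\tag{16}$$

Using $\min\{(a+b)^2,1\}\le2\min(a^2,1)+2\min(b^2,1)$, we also have

$$\sum_{t\le N}\min(d_t^2,1)\le\sigma_N^2Q_N+\mathcal N_N,\qquad\sigma_N^2\lambda_{\min}(W_N)\ge\frac{\lambda_N}2-l\sum_{t\le N}\min(d_t^2,1)-\mathcal N_N.\tag{17}$$

**Step 7: conclusion.** Since $w_t\le\min(1,2w_{t-1})$,

$$w_{t-1}\|Z_t-Z_t^0\|\le2^l\sum_{j=1}^l|z_{t-j}|.$$

Hence $\operatorname{Tr}W_N=O(r_N+Q_N)$ and $M_N=O(m_N+\sqrt{Q_N})$. By (15), $D_N=O(\log r_N+\log D_N)$, so $D_N=O(\log r_N)$ and $H_N=O(L_N)$. The theorem follows from (16), (17) and $\|\bar\Theta_N-\Theta\|^2\le Q_N/\lambda_{\min}(W_N)$. ∎

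## C Proof of Theorem 3

We write $\tilde O$ for a bound which holds w.p.1 up to a power of $\log\log N$. Conditions B1–B3 hold, so (11)–(17) are available. The excitation energy $\mathcal V_N=\sum_{t\le N}v_t^2$ is of exact order $e^{\sqrt{\sigma_N}}\log^2N$. It equals $(\log N)^{2+o(1)}$ and dominates every $\tilde O(\log^2N)$.

**Step 1: part (a).** By (10) and (1),

$$y=y^*+v+d+e,\qquad Bu=A(y^*+v+d)+(A-C)e.\tag{18}$$

Since $B(s)/s$ is stable, there are $\rho<1$ and deterministic vectors $\pi_j$ such that

$$Z_t=\sum_{j\ge1}\pi_je_{t-j}+Y_t,\qquad\|\pi_j\|\le c\rho^j,\qquad\|Y_t\|\le c\Big(1+\sum_{j\ge0}\rho^j|d_{t-j}|\Big).\tag{19}$$

As $g_t\to\infty$, we have $w_t\le c\rho^{-j/2}w_{t-j}$. Put $\bar z_t=\sum_{j\ge0}\rho^{j/2}|z_{t-j}|$. Then

$$w_t\|Y_t\|\le c(1+\bar z_t),\qquad\sum_{t\le N}\bar z_t^2\le cQ_N.$$

By C2, $\max_{t\le N}|e_t|=O(N^{1/p})$. Therefore $\operatorname{Tr}W_N=O(N^{1+2/p}+Q_N)$. Now (15) gives $D_N=O(\log N)$, and with (11),

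$$H_N=\tilde O(\log N),\qquad\|\Theta-\hat\Theta_N\|^2_{W_N}\le h(\Lambda_N)V_N=\tilde O(\log^2N).\tag{20}$$

Each entry of $Z_t$ other than $u_{t-1}$ is an entry of $Z_{t-1}$, or equals $-y_{t-1}$ or $\nu_{t-1}$. Its product with $w_{t-1}$ is thus $t^{O(1)}$. The same holds for $u_{t-1}$, by (10), (20) and the guard. So $M_N=N^{O(1)}$, and (16), (17) give

$$\mathcal N_N+\sum_{t\le N}\min(d_t^2,1)=\tilde O(\log^2N).\tag{21}$$

Since $y_t-y_t^*-e_t=v_t+d_t$, part (a) follows.

**Step 2: excitation.** For a vector $\xi$, write $\xi^TZ^0=-\xi_ay+\xi_bu+\xi_ce$, where $\xi_a,\xi_b,\xi_c$ are polynomials without constant term. By (18),

$$B\,\xi^TZ^0=P_\xi(y^*+v+d)+P'_\xi e,\qquad P_\xi=\xi_bA-\xi_aB,\qquad P'_\xi=P_\xi+\xi_cB-\xi_bC.$$

If $P_\xi=P'_\xi=0$, then $(\xi_a,\xi_b,\xi_c)$ is a rational multiple of $(A,B,C)$. By C3, the multiplier is a polynomial of degree zero. It vanishes at the origin, so $\xi=0$. Hence, for unit $\xi$, the coefficient vector of $(P_\xi,P'_\xi)$ has norm bounded away from zero and infinity.

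Choose $J\ge n+m+l$ so that $\pi_1,\dots,\pi_J$ span all the $\pi_j$. Choose $\bar e$ with $P\{0<|e_t|\le\bar e\}>0$. Let $\Xi_t$ be the vector $(y^*_{t-j}+v_{t-j},\,e_{t-j})_{1\le j\le J}$, multiplied by the indicator that these $J$ noise values lie in $[-\bar e,\bar e]$.

Along the multiples of $J$, the vectors $\Xi_t$ are independent and bounded, and $E\,\Xi_t\Xi_t^T\succeq cv_t^2I$ for large $t$. By Lemma 1(iii) and the Borel-Cantelli lemma, $\sum_{t\le N}\Xi_t\Xi_t^T\succeq c\mathcal V_NI$ for all large $N$. Boundedness of $\Xi_t$ and (21) now give $\lambda_N\ge c\mathcal V_N-\tilde O(\log^2N)$.

By (17), $\lambda_{\min}(W_N)\ge c\mathcal V_N/\sigma_N^2$ for large $N$. With (20) and (11), we conclude that

$$\hat\Theta_N\to\Theta,\qquad\lambda_{\min}(R_N)\to\infty.\tag{22}$$

**Step 3: part (b).** Convolution with an exponentially decaying sequence is bounded on $\ell^p$ for every $p>0$, and $C$ is stable by B1. So (2), (22) and (19) give

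$$\sum_{t\le N}|d_t|^p=O(1)+o\Big(\sum_{t\le N}\|Z_t\|^p\Big),\qquad\sum_{t\le N}\|Z_t\|^p\le c\sum_{t\le N}(1+|e_t|^p+|d_t|^p).$$

The strong law of large numbers completes part (b).

**Step 4: sensitivity to a large noise value.** Define the $F_{t-1}$-measurable norm and the sensitivity

$$|\xi|_t=|\xi^T(\Theta-\hat\Theta_{t-1})|+\|\xi\|_{R_{t-1}^{-1}},\qquad\tau_t=\sum_{j=1}^J|\pi_j|_t.$$

By (11), (12) and the bound on the guard, the ratio $|\xi|_{t+1}/|\xi|_t$ tends to one, uniformly in $\xi\ne0$ and in the sample path. By (22), $|\xi|_t\le o(1)\|\xi\|$. We claim that

$$\sum_{t\le N}\tau_t^\gamma=\tilde O(\log N).\tag{23}$$

Call $s$ *costly* if it is a trigger, or $|\zeta_s|_s\ge1$, or $\bar z_s\ge1$. Since $|\zeta_s|_s=|x_s|+\sqrt{\ell_s}$, there are $\tilde O(\log N)$ costly instants up to $N$. Put

$$T_t(x)=\sum_{j=1}^J\Big|\pi_jx+\sum_{i>j}\pi_ie_{t+j-i}\Big|_t,$$

$$\mathcal E_t=\left\{w_t=1/\sigma_t,\quad T_t(e_t)\ge\sigma_t^2,\quad|e_{t+i}|\le\bar e\ \text{ for }0<i<J\right\}.$$

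Suppose that $t$ is large, that $\mathcal E_t$ occurs, and that none of $t+1,\dots,t+J$ is costly. Then $w_{t+j}=1/\sigma_{t+j}$ for $j\le J$. It follows that $|Z_{t+j}|_t\le c\sigma_t$ and $\|Y_{t+j}\|\le c\sigma_t$. By (19), $T_t(e_t)\le c\sigma_t$, which is a contradiction. Hence only $\tilde O(\log N)$ of the events $\mathcal E_t$, $t\le N$, occur.

On the other hand, the function $T_t$ is $F_{t-1}$-measurable, and $T_t(x)+T_t(-x)\ge2\tau_t|x|$. Symmetry and the lower tail bound give, for large $t$,

$$P\{\mathcal E_t|F_{t-1}\}\ge c\,(\tau_t/\sigma_t^2)^\gamma\,1\{w_t=1/\sigma_t\}.$$

Apply Lemma 1(ii) on each residue class modulo $J$. This proves (23) for the sum over the instants with $w_t=1/\sigma_t$.

For the remaining instants, (11) and (20) give

$$2^{-1/2}\|\xi\|_{W_{t-1}^{-1}}\le|\xi|_t\le\tilde O(\log t)\,\|\xi\|_{W_{t-1}^{-1}}.$$

Since $W_t$ is nondecreasing, $\tau_t\le\tilde O(\log t)\min_{s\le t}\tau_s$. At least half of the instants $s\le t$ have full weight when $t$ is large, so $\tau_t^\gamma\le(\log t)^{O(1)}/t$. By (21), the sum of $\tau_t^\gamma$ over the instants of reduced weight converges. This proves (23).

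**Step 5: part (c).** Fix $\varepsilon>0$, and let $k_t=(\log(t+1))^{2(1+\varepsilon)/\gamma}$. Since $\gamma<2$, the upper tail bound gives

$$E\{\min(\tau_t^2e_t^2/k_t,1)\,|\,F_{t-1}\}\le c\,\tau_t^\gamma(\log(t+1))^{-1-\varepsilon}.$$

The right side is summable by (23). By Lemma 1(i), $\sum\min(\tau_t^2e_t^2/k_t,1)<\infty$. Hence $\sum_{t\le N}\tau_t^2e_t^2=O(k_N)$.

By the choice of $J$ and the slow variation of the norms, $|\pi_j|_t\le c\rho^j\tau_t\le c\rho^{j/2}\tau_{t-j}$ for $j<t$. So (2) and (19) yield

$$|(Cd)_t|\le|Z_t|_t\le c\sum_{1\le j<t}\rho^{j/2}\tau_{t-j}|e_{t-j}|+o(1)\Big(1+\sum_{j\ge0}\rho^j|d_{t-j}|\Big).$$

When $|(Cd)_t|>1$ and $t$ is large, the additive term $o(1)$ is absorbed by the left side. By (21), the other instants contribute $\tilde O(\log^2N)$ to $\sum(Cd)_t^2$. Therefore

$$\sum_{t\le N}d_t^2\le c\sum_{t\le N}(Cd)_t^2\le\tilde O(\log^2N)+O(k_N)+o\Big(\sum_{t\le N}d_t^2\Big).$$

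Finally, $\mathcal R_N\le2\mathcal V_N+2\sum_{t\le N}d_t^2$, and $\varepsilon$ is arbitrary. ∎

## D Proof of Theorem 4

Write $\theta=a_1$ and $\bar y=C^{-1}y$. Let $e_t(\theta)$ be the noise reconstructed from (1) under the hypothesis $\theta$. Then

$$e_t(\theta')-e_t(\theta)=(\theta'-\theta)\bar y_{t-1}.$$

The next tracking error $\delta_t(\theta)=y_{t+1}-y^*_{t+1}-e_{t+1}(\theta)$ is determined by the data and the random seed available at time $t$. It is affine in $\theta$, with slope $-\bar y_t$.

Fix $0<b<2/\gamma$, and choose $\varepsilon>0$ such that $\beta=1/\gamma-b/2-2\varepsilon>0$. Put $h_j=2^{j/\gamma}$. Let $T$ be the first $t$ with $\sum_{s\le t}\bar y_s^2>h_j^2j^{2\varepsilon}$. Define

$$\mathcal A_j(\theta)=\left\{T\le2^j,\quad\min(|e_T(\theta)|,|\bar y_T|)\ge h_jj^{1/\gamma},\quad|\delta_T(\theta)|\le j^{b/2+\varepsilon}\right\}.$$

**Step 1: these events are rare.** Let

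$$\Delta=3j^{b/2+\varepsilon-1/\gamma}/h_j,\qquad M=\lceil j^\beta\rceil,\qquad\theta_i=\theta+i\Delta\quad(0\le i<M).$$

The events $\mathcal A_j(\theta_i)$ are disjoint, because of the slope of $\delta_T$. The shifts $i\Delta\bar y_{t-1}$, $t\le T$, have sum of squares at most $36$. So all these events are contained in

$$\Big\{\max_{t\le2^j}|e_t(\theta)|\ge h_jj^{1/\gamma}-6\Big\},$$

which has $P_\theta$-probability $O(1/j)$.

The logarithm of the noise density $p$ has bounded first and second derivatives, and the score has mean zero. Hence, for every $k>1$ and $|s|\le6$,

$$E\{(p(e+s)/p(e))^k\}\le1+c_ks^2.$$

The likelihood ratio $dP_{\theta_i}/dP_\theta$, stopped at $\min(T,2^j)$, thus has $k$-th moment at most $e^{36c_k}$. The inequalities of Hölder and Jensen give, uniformly in $\theta$,

$$\frac1M\sum_iP_{\theta_i}\{\mathcal A_j(\theta_i)\}=O\left(j^{-(1+\beta)(1-1/k)}\right).$$

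This is summable in $j$ for large $k$. Integrate over $\theta$ in a bounded interval, and apply the Borel-Cantelli lemma. For almost every $\theta$, only finitely many of the events $\mathcal A_j(\theta)$ occur, w.p.1.

**Step 2: small regret forces them to occur.** For $2^{j-1}<t\le2^j$, consider the event

$$|e_t|\ge2h_jj^{1/\gamma},\qquad\sum_{s<t}e_s^2\le h_j^2j^\varepsilon.\tag{24}$$

The first requirement has probability of exact order $1/(t\log t)$. The second fails with probability at most $tE\min\{e_1^2/(h_j^2j^\varepsilon),1\}=O(j^{-\varepsilon\gamma/2})$. So the terms $1/(t\log t)$ at which it fails have a finite expected sum. The conditional probabilities of (24) therefore have a divergent sum w.p.1. By Lemma 1(ii), (24) occurs infinitely often.

Suppose that $\mathcal R_N=O(\log^bN)$. Since $y^*$ is bounded, $h_j^2\ge2^j$ and $C$ is stable, at the instants (24) we have

$$\sum_{s<t}\bar y_s^2=O(h_j^2j^\varepsilon),\qquad\bar y_t=e_t+O(h_jj^{\varepsilon/2}),\qquad\delta_t(\theta)=O(j^{b/2}).$$

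For large $j$, it follows that $T=t$ and that $\mathcal A_j(\theta)$ occurs. By Step 1, the event $\{\mathcal R_N=O(\log^bN)\}$ has probability zero for almost every $\theta$. Let $b\uparrow2/\gamma$ along a sequence. ∎
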